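# Delay Asymptotics and Bounds for Coded Parallel Jobs with Exponential Service, Uniformly in the Code and the Load

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $(n,r,k)$ model, a job sends tasks to $r$ of $n$ FIFO servers chosen at random. It leaves when $k$ tasks have finished, and the others are cancelled. We study the steady-state job delay under Poisson arrivals and i.i.d. exponential service times.

We approximate job delay by the sum of two explicit independent random variables. One is the delay computed as if the queues were independent. The other is the waiting time in one M/G/1 queue that pools all $n$ servers. The relative error, in Wasserstein distance, tends to zero whenever $r/n\to0$, however $r$, $k$ and the load $\rho<1$ vary. In this regime, independence alone gives the asymptotically correct mean if and only if $r-k=o\big(n(1-\rho)\ln(n/r)\big)$.

With no condition on $r/n$, the same sum gives the mean delay up to a universal constant factor. A main step combines positive association of the workloads with conservation of work to bound correlations directly in steady state.

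## 1 Introduction

### The problem

A system has $n$ servers, each with a FIFO queue, and jobs arrive in a Poisson stream. A job places one task at each of $r$ randomly chosen servers and leaves once $k$ of them have been served. Its other $r-k$ tasks are cancelled at that moment. This is the $(n,r,k)$ model [15]. Throughout the paper, service times are i.i.d. exponential with mean 1. We seek the distribution of the steady-state job delay $T$.

Wang, Harchol-Balter, Jiang, Scheller-Wolf and Srikant [18] analyzed the case $r=k$. They showed that at fixed load the task delays become independent when $k=o(n^{1/4})$, and that independence always bounds job delay from above. They singled out job delay in the general $(n,r,k)$ model as an open problem.

### Motivation

The model describes reading an erasure-coded file, where $r$ chunks are requested and any $k$ suffice. A designer chooses the code $(r,k)$ and the load $\rho$ together, so a useful formula must remain accurate as all three change.

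Taking limits one at a time does not give such a formula. Suppose $r>k$. If $n\to\infty$ first, the delay grows like $\ln\frac1{1-\rho}$ as $\rho\to1$. In any finite system it grows like $\frac1{1-\rho}$. Neither statement describes large codes, or the passage from $r=k$ to $r>k$.

### Our approach and what makes this problem hard

When $r=k$, each queue is M/M/1 and only the dependence between queues is unknown. When $r>k$, cancellations make even the law of one queue depend on all the others. Moreover, the time needed to approach steady state is unbounded as $\rho\to1$. We therefore work directly in steady state. The behavior is governed by
$$h=\frac{r-k}{r(1-\rho)},$$
the fraction of tasks that are redundant divided by the fraction of capacity that is spare.

**Moderate redundancy.** When $h$ is bounded, a drift identity bounds an integral of covariances between queues. Positive association makes every covariance nonnegative, so they cannot cancel within the integral. Association, which gives a one-sided bound in [18], thus also proves asymptotic independence.

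**Scarce redundancy.** When $h\to0$ and $k\to\infty$, job delay is set by a vanishing fraction of very long queues, and covariance bounds are too crude. We study the drift of the logarithm of a smoothed count of these queues.

**Abundant redundancy.** When $h\to\infty$, the workloads move together. Their average is the pooled M/G/1 waiting time plus an independent remainder. We locate the remainder with an exponential Lyapunov function whose exponent is asymptotically sharp.

### Results

Let $\hat T$ be the job delay under the independence approximation, and let $Q$ be an independent copy of the pooled waiting time. Theorem 1 states that $T$ is distributed as $\hat T+Q$, up to a vanishing relative error, whenever $r=o(n)$. If also $r>k\to\infty$, then
$$\mathbb E T\sim\frac{k}{\rho r-k}\,\ln\frac{r-k}{r(1-\rho)}+\frac{\rho(k+1)}{2n(1-\rho)}$$
at every load (Corollary 1). Corollary 2 locates, for $r=o(n)$, the load at which independence gives way to pooling. Theorem 2 shows that $\mathbb E\hat T+\mathbb EQ$ is within a universal constant factor of $\mathbb ET$ for all $k\le r\le n$ and $\rho<1$.

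### Organization of the paper

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the results. Section 5 proves the asymptotic results and Section 6 the non-asymptotic one. Section 7 concludes.

## 2 Related Work

**The $(n,r,k)$ model.** Shah, Lee and Ramchandran [15] compare the mean delay for different $r$. Joshi, Liu and Soljanin [9] bound it when $r=n$, and Gao, Iravani and Perry [4] study stability in that case. For $k=1$, Gardner et al. [5] obtain the exact mean from a product form, and Cardinaels, Borst and van Leeuwaarden [2] prove pooling in heavy traffic for fixed $n$. Zubeldia [19] lets $k$ grow and designs asymptotically optimal dispatching policies.

**Fork-join without redundancy.** For $r=k=n$ and fixed load, the mean delay has order $\ln n$ [12], and Schol, Vlasiou and Zwart [14] find the fluctuations of the largest waiting time. For $r=k=o(n^{1/4})$ and fixed load, [18] proves uniform convergence of the delay cdf for general service times. In that range its conclusion is finer than ours, which is first order.

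**Mean-field limits.** The closest result with redundancy is that of Shneer and Stolyar [16]. They prove asymptotic independence when $r$, $k$ and $\rho$ are fixed, which gives $T\Rightarrow\hat T$ in that case. Stolyar [17] treats other service distributions. The limiting equations are studied in [7, 8]. In particular, Hellemans and Van Houdt [8] find the growth $\frac k{r-k}\ln\frac1{1-\rho}$ for our equation (3) with a different initial value. These results fix the code and take $n\to\infty$ before $\rho\to1$.

**Techniques.** We take the use of association [3] from [18], and monotonicity and work conservation from [16]. The decomposition in Lemma 4 is an instance of work decomposition [1]. Two-sided exponential potentials appear in [13], and Step 2 of the proof of Lemma 5 is Garsia's moment argument [6].

## 3 Model and Notation

| Symbol | Meaning |
|---|---|
| $\Lambda$ | job arrival rate |
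| $\rho=\Lambda k/n$, $\ \varepsilon=1-\rho$ | load and spare capacity |
| $s=r-k$ | redundant tasks per job |
| $\theta=s/k$, $\ \nu=s/r$ | relative redundancy |
| $p=r/n$ | fraction of servers used by a job |
| $\lambda=\rho r/k$ | task arrival rate at a server |
| $\ell=k/(r\varepsilon)$ | basic time scale |
| $h=\nu/\varepsilon$ | redundancy relative to spare capacity |
| $M=\min\{k,\max\{1,1/h\}\}$ | scarcity of redundancy, with $1/0=\infty$ |

**Basic notation.** We write $\langle f(w)\rangle=\frac1n\sum_if(w_i)$ and $\bar w=\langle w\rangle$. The fraction of idle servers is $I=\langle\mathbf 1\{w=0\}\rangle$. The Wasserstein distance is
$$d_W(X,X')=\int|\mathbb P(X\le y)-\mathbb P(X'\le y)|\,dy,$$
which equals the minimum of $\mathbb E|X-X'|$ over couplings.

A *system* is a quadruple $(n,r,k,\rho)$ with $1\le k\le r\le n$ and $0<\rho<1$. Limits refer to a sequence of systems in which all four entries may vary. We write $a\asymp b$ when $a/b$ stays bounded away from $0$ and $\infty$. The definitions give
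$$\theta\ell=h,\qquad\lambda-1=(h-1)/\ell.\tag{1}$$

**Queueing dynamics.** The workload $W_i$ is the time until server $i$ would empty if no more jobs arrived. Positive workloads decrease at rate 1. A job that arrives in state $w$ draws a uniform $r$-subset $R$ of the servers and service times $X_i$. Put $V_i=w_i+X_i$. The job's delay $T$ is the $k$th smallest of $(V_i)_{i\in R}$, and the new workloads are
$$w_i'=\max\{w_i,\min\{V_i,T\}\}\ \ (i\in R),\qquad w_i'=w_i\ \ (i\notin R).\tag{2}$$
Let $\mathcal C\subseteq R$ index the $k$ completed tasks. Let $N_y=\#\{i\in R:V_i\le y\}$, so that $T\le y$ exactly when $N_y\ge k$.

The workload process is ergodic ([16]; see also Section 5), and its stationary law is exchangeable. We write $\mathbb E_w$ for expectation over one job arriving in state $w$. Otherwise the job arrives in the stationary state $W$, and $F$ denotes the cdf of $W_1+X_1$.

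**Delay under independence.** Let $\psi(x)=\frac1k\mathbb E\min\{\mathrm{Bin}(r,x),k\}$. If the queues were independent, $F$ would solve
$$\hat F'=1-\rho+\rho\psi(\hat F)-\hat F,\qquad\hat F(0)=0\tag{3}$$
(compare (9) below). Let $\hat T$ be the $k$th smallest of $r$ independent samples from $\hat F$. Explicitly,
$$\hat T\overset d=\int_0^\xi\frac{dx}{1-\rho+\rho\psi(x)-x},\qquad\xi\sim\mathrm{Beta}(k,r-k+1).$$
Its law does not depend on $n$.

**Pooled waiting time.** Let $Q$ be the stationary waiting time of an M/G/1 queue with arrival rate $\Lambda$ and service time $\mathrm{Gamma}(k,1)/n$. We take $Q$ independent of everything else. Its mean is
$$\mathbb EQ=\frac{\rho(k+1)}{2n(1-\rho)}\le p\ell.\tag{4}$$

## 4 Main Results

**Theorem 1.** *Consider any sequence of $(n,r,k)$ systems with exponential service and $r/n\to0$. Then*
$$\frac{d_W(T,\hat T+Q)}{\mathbb E\hat T+\mathbb EQ}\to0.$$
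*In particular, $\mathbb ET\sim\mathbb E\hat T+\mathbb EQ$.*

Since the sequence is arbitrary, the relative error is bounded by a function of $r/n$ alone that vanishes at 0.

For large codes, $\hat T$ is asymptotically deterministic. For $r>k$, let
$$t^*=\frac{\ln h}{\lambda-1}=\frac k{\rho r-k}\ln\frac{r-k}{r(1-\rho)},\tag{5}$$
with $t^*=\ell$ when $\rho r=k$.

**Corollary 1.** *In the setting of Theorem 1, suppose $k\to\infty$. If $r>k$, then $d_W(T,t^*+Q)=o(t^*+\mathbb EQ)$. If $r=k$, then $(1-\rho)T/\ln k\to1$ in $L^1$.*

The next result identifies when the independence approximation fails.

**Corollary 2.** *In the setting of Theorem 1, suppose*
$$\frac{k+1}{2k}\cdot\frac{r-k}{n(1-\rho)\ln(n/r)}\to\omega\in[0,\infty].$$
*Then $\mathbb ET/\mathbb E\hat T\to1+\omega$. Let $X$ be exponential with mean 1. If $0<\omega<\infty$, then $T/\mathbb E\hat T\Rightarrow1+\omega X$. If $\omega=\infty$, then $T/\mathbb EQ\Rightarrow X$.*

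So independence, which is an upper bound when $r=k$ [18], can underestimate the delay by an arbitrarily large factor when $r>k$.

The last result needs no condition on $r/n$.

**Theorem 2.** *There is a universal constant $C$ such that, in every $(n,r,k)$ system with exponential service and $0<\rho<1$, the three quantities*
$$\mathbb ET,\qquad\mathbb E\hat T+\mathbb EQ,\qquad\frac{\ell\,\ln(1+h+M)}{1+h}+\frac k{n(1-\rho)}$$
*are within a factor $C$ of one another.*

## 5 Proofs of Job Delay Asymptotics

**Proof sketch.** We first derive an exact differential equation for $F$. Lemma 1 approximately closes it when $h$ is bounded, and Lemma 2 controls the tails of $T$. Lemma 3 treats scarce redundancy. Lemmas 4 and 5 treat abundant redundancy. Every sequence of systems has a subsequence covered by these cases, which gives the uniform statement.

**Basic identities.** Let a job arrive at time 0 in state $w$. Let $m(x)$ be the number of its tasks in service at time $x$, and let $S=\int m=\sum_i(w_i'-w_i)$. Completions occur at rate $m(x)$. By a time change, $S\sim\mathrm{Gamma}(k,1)$ for every $w$ and $R$. For the same reason, if $f$ is monotone and absolutely continuous with $\mathbb E_w|f(T)|<\infty$, then
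$$\mathbb E_w\sum_{i\in\mathcal C}f'(V_i)=\mathbb E_w\sum_{i\in R}\big[f(w_i')-f(w_i)\big]=\mathbb E_w\Big[\sum_{i\in\mathcal C}f(V_i)+sf(T)-\sum_{i\in R}f(w_i\wedge T)\Big].\tag{6}$$
The second equality uses $f(w_i')-f(w_i)=f(V_i\wedge T)-f(w_i\wedge T)$.

Put $\Sigma_\delta=\frac1k\mathbb E_w\sum_{i\in\mathcal C}e^{\delta V_i}$. If $0<\delta<r/k$, then $\delta<s+1$, so $\Sigma_\delta\le\mathbb E_we^{\delta T}<\infty$. Hence (6) gives
$$\Sigma_\delta\le\frac1{r-\delta k}\,\mathbb E_w\sum_{i\in R}e^{\delta(w_i\wedge T)}.\tag{7}$$
Both (6) and (7) also hold conditionally on $R$.

The generator of the workload process is
$$\mathcal Lf(w)=-\sum_{i:w_i>0}\partial_if(w)+\Lambda\,\mathbb E_w\Delta f,\qquad\Delta f=f(w')-f(w),$$
with left derivatives. For $B=\langle e^{\delta w}\rangle$, (6) and (7) give
$$\mathcal LB=\delta(I-B+\rho\Sigma_\delta)\le\delta-\delta\Big(1-\frac{\rho r}{r-\delta k}\Big)B.$$
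With $\delta$ small, this proves ergodicity and finiteness of an exponential moment [11]. Thus $\mathbb E\mathcal Lf(W)=0$ for the functions of polynomial growth used below.

For $U_y=\langle(w-y)^+\rangle$ and $\Phi_y=\mathbb E_w(1-N_y/k)^+$, (6) gives
$$\mathcal LU_y=-\langle\mathbf 1\{w>y\}\rangle+\rho\Phi_y,\qquad\text{so}\qquad\mathbb P(W_1>y)=\rho\,\mathbb E\Phi_y.\tag{8}$$
In particular $\mathbb EI=\varepsilon$. Since $F'(y)=\mathbb P(W_1\le y)-F(y)$ and $\mathbb EN_y=rF(y)$,
$$F'=\varepsilon+\frac\rho k\mathbb E\min\{N_y,k\}-F=\varepsilon+(\lambda-1)F-\frac\rho k\mathbb E(N_y-k)^+.\tag{9}$$
Dropping the last term yields
$$\frac rkF(y)\le G(y):=\frac1\ell\int_0^ye^{(\lambda-1)x}dx,\qquad\mathbb P(W_1\le y)\le\varepsilon+G(y).\tag{10}$$
When $r>k$, (1) and (5) give $G(t^*)=1$.

### 5.1 Lemmas Needed for Theorem 1

The first lemma says that $N_y$ is nearly binomial when $h$ is bounded.

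**Lemma 1.** *For each $K\ge1$ there is $C_K$ such that, if $h\le K$ and $y\le K\ell$, then*
$$d_W\big(N_y,\mathrm{Bin}(r,F(y))\big)\le C_K\,k\,p^{1/3}.$$

**Lemma 2.** *In every system and for every $y\ge0$:*

*(a) $\mathbb P(T\le y)\le G(y)$.*

*(b) $\mathbb E(T-y)^+\le M\ell\,\mathbb E\Phi_y$, and $\mathbb E(T-y)^+\le M\ell\,e^{-y/(M\ell)}$.*

*(c) If $h<1$ and $\beta=1-\lambda$, then $\mathbb P(W_1>y)\le e^{-\beta y}$ and $\mathbb P(T>y)\le2Me^{-\beta y}$.*

**Lemma 3.** *If $M\to\infty$, then $\mathbb ET\asymp\ell\ln M$. If also $p\to0$, then $\mathbb E|T-\ell\ln M|=o(\ell\ln M)$.*

For the last two lemmas, let $Y$ have the law of $\bar W$ given $W_1=0$.

**Lemma 4.** *If $r>k$, then $\mathbb E|T-\bar W|\le3/\theta$ and $\bar W\overset d=Y+Q$. If $h\to\infty$, then $\mathbb E(t^*-Y)^+=o(t^*+\mathbb EQ)$.*

**Lemma 5.** *For each integer $q\ge1$ there are constants $C_q$ and $p_q>0$, with $p_1=1$, such that $r>k$ and $p\le p_q$ imply*
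$$\mathbb E\exp\Big(\frac q{q+40}\,\theta Y\Big)\le1+C_qh.$$

### 5.2 Proof of Theorem 1 Given Lemmas

Passing to a subsequence, we may assume that one of four cases holds.

**Case A: $h$ is bounded and $k$ is constant.** Fix $K\ge1$ with $h\le K$. We claim that $r|F-\hat F|\to0$ uniformly on $[0,K\ell]$.

If $r=k$, then $F=\hat F$ by (9). Otherwise $\varepsilon=\nu/h\ge1/((k+1)K)$. By (9) and Lemma 1, $F$ solves (3) on $[0,K\ell]$ with error at most $C_Kp^{1/3}$. The right side of (3) is Lipschitz with constant $r/k=1/(\varepsilon\ell)$. Gronwall's inequality gives
$$r|F-\hat F|\le C_Kp^{1/3}\,\frac{kK}{\varepsilon}\,e^{K/\varepsilon}\to0.$$

Since $N_y$ is integer valued, Lemma 1 now shows that $\mathbb P(T\le y)-\mathbb P(\hat T\le y)\to0$ uniformly on $[0,K\ell]$. Apply this with fixed $(r,k,\rho)$ and use the tail bound of Lemma 2(b). We obtain
$$d_W(T,\hat T)\to0\quad\text{as }n\to\infty\text{ with }(r,k,\rho)\text{ fixed}.\tag{11}$$
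Therefore $\hat T$ also satisfies Lemma 2(a) and the exponential bound of Lemma 2(b).

Return to the original sequence. Since $M\le k$, letting $K\to\infty$ gives $d_W(T,\hat T)=o(\ell)$. Also $\mathbb E\hat T\asymp\ell$ by the two bounds just mentioned, and $\mathbb EQ=o(\ell)$ by (4). This proves the theorem in Case A.

In each remaining case we find a number $t$, depending only on $(r,k,\rho)$, such that
$$d_W(T,t+Q)=o(t+\mathbb EQ).\tag{12}$$

**Case B: $h$ and $M$ are bounded, and $k\to\infty$.** Here $h\asymp1$, $t^*\asymp\ell$, and $G'\asymp1/\ell$ on $[0,t^*]$. Fix $\eta\in(0,1)$ and put $y_0=(1-\eta)t^*$. Then $1-G(y_0)\asymp\eta$, with constants independent of $\eta$.

For $y\le y_0$ we have $rF(y)\le kG(y_0)$, and Lemma 1 gives $\mathbb E|N_y-rF(y)|=o(k)$ uniformly. Hence $\mathbb P(N_y\ge k)\to0$ and $\frac1k\mathbb E(N_y-k)^+\to0$ uniformly. The latter quantity is also at most $\theta\,\mathbb P(N_y\ge k)$. Since $\min\{1,\theta\}\le2\nu=2h\varepsilon$, it is $o(\varepsilon)$.

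Now (9) gives $\frac rkF(y_0)=G(y_0)-o(1)$, so $\mathbb E\Phi_{y_0}=O(\eta)+o(1)$. By Lemma 2(b), $\mathbb E(T-y_0)^+\le(O(\eta)+o(1))\ell$. Also $\mathbb E(y_0-T)^+\le y_0\mathbb P(N_{y_0}\ge k)=o(\ell)$. Letting $\eta\to0$ and using (4) proves (12) with $t=t^*$.

**Case C: $M\to\infty$.** Lemma 3 and (4) give (12) with $t=\ell\ln M$.

**Case D: $h\to\infty$.** By (1), $t^*\sim(\ln h)/\theta$. With $\alpha=q\theta/(q+40)$, Lemma 5 and Markov's inequality give
$$\mathbb E\big(Y-\alpha^{-1}\ln(1+C_qh)\big)^+\le1/\alpha.$$
Hence, for $p\le p_q$,
$$\mathbb E(Y-t^*)^+\le(40/q+o(1))\,t^*.\tag{13}$$
Since $p\to0$, we may take $q$ arbitrarily large. Lemma 4 then gives (12) with $t=t^*$, because $d_W(T,t^*+Q)\le3/\theta+\mathbb E|Y-t^*|$.

**Replacing $t$ by $\hat T$.** Cases B, C and D are defined by $(r,k,\rho)$ alone. Keep these parameters and increase each $n$ until $p\to0$ and $d_W(T,\hat T)+\mathbb EQ=o(t)$. This is possible by (4) and (11). Applying (12) to the new sequence gives
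$$\mathbb E|\hat T-t|=o(t)\qquad\text{in Cases B, C and D}.\tag{14}$$
Combining (14) with (12) for the original sequence proves the theorem. ∎

### 5.3 Proof of Lemmas

#### Proof of Lemma 1

*Step 1: association.* Start the system empty. The jobs, with their server sets and service times, form a marked Poisson process. The map (2) is nondecreasing in $w$ and satisfies $w'\ge w$, and draining preserves order. So adding a job can only increase later workloads. By (A1) and (A2) in the Appendix, $W_1,\dots,W_n$ are associated.

*Step 2: a covariance bound.* Let $J_y=\langle(1-e^{w-y})^+\rangle=\mathbb E_wN_y/r$, and define
$$\kappa(y)=\mathrm{Cov}\big(\bar W,\langle\mathbf 1\{W>y\}\rangle\big),\qquad c(y)=-\mathrm{Cov}(\bar W,J_y).$$
Then $c(0)=0$ and $c'=\kappa-c$. Take expectations in
$$\mathcal L(U_0U_y)=U_0\,\mathcal LU_y+U_y\,\mathcal LU_0+\Lambda\mathbb E_w[\Delta U_0\,\Delta U_y].$$
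Using (8) and $0\le\Delta U_y\le\Delta U_0=S/n$, we get
$$\kappa(y)\le\rho\,\mathrm{Cov}(\bar W,\Phi_y)+\mathrm{Cov}(U_y,I)+\Lambda\mathbb ES^2/n^2.$$
The last term is at most $2k/n$, and the middle term is nonpositive by association. For the first term, write
$$\Phi_y=1-\tfrac rkJ_y+\tfrac1k\mathbb E_w(N_y-k)^+.$$
The final summand is nonincreasing in $w$, so its covariance with $\bar W$ is nonpositive. Thus $\kappa\le\lambda c+2k/n$. Solving the resulting inequality $c'\le(\lambda-1)c+2k/n$ gives
$$c(y)\le\frac{2k}n\,\ell\,G(y).\tag{15}$$

*Step 3: concentration of $J_y$.* Implied constants now depend only on $K$. On $[0,(K+1)\ell]$, relations (1), (9) and (10) give $G=O(1)$ and $\frac rkF'=O(1/\ell)$.

Put $\eta=p^{1/3}$, and let $\tilde J$ be the average of $J_x$ over $x\in[y,y+\eta\ell]$. Then $\tilde J\ge J_y$ and $\frac rk\mathbb E(\tilde J-J_y)=O(\eta)$.

With $L=\min\{1,1/(\eta\ell)\}$, both $-\tilde J$ and $L\bar w+\tilde J$ are nondecreasing in $w$. Association gives $\mathrm{Var}\,\tilde J\le-L\,\mathrm{Cov}(\bar W,\tilde J)$, and so (15) gives
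$$\mathrm{Var}\big(\tfrac rk\tilde J\big)=O\big(p\cdot\tfrac rk\ell L\big).$$
If $\varepsilon\ge1/(2K)$, then $\frac rk\ell L\le1/\varepsilon\le2K$. Otherwise $\nu\le1/2$, so $r/k\le2$ and $\frac rk\ell L\le2/\eta$. In both cases the variance is $O(p/\eta)=O(\eta^2)$. Hence $r\,\mathbb E|J_y-F(y)|=O(k\eta)$.

*Step 4: sampling.* Couple $r$ draws of servers without replacement to $r$ draws with replacement, independently of $W$, so that each pair of draws differs with probability at most $p$. Give both draws in a pair the same fresh service time. The count obtained with replacement then differs from $N_y$ by at most $2prF(y)=O(kp)$ in mean. Given $W$, that count is $\mathrm{Bin}(r,J_y)$. Since $d_W(\mathrm{Bin}(r,a),\mathrm{Bin}(r,b))=r|a-b|$, Step 3 completes the proof. ∎

#### Proof of Lemma 2

(a) Apply Markov's inequality to $N_y$ and use (10).

(b) We have $m(x)\ge(r-N_x)\mathbf 1\{N_x<k\}-\#\{i\in R:W_i>x\}$. By (8), with $Z=N_x/k$,
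$$\mathbb Em(x)\ge r\,\mathbb E\big[1-(1-\nu)Z-\rho(1-Z);\,Z<1\big]=r\varepsilon\,\mathbb E[1-Z+hZ;\,Z<1].$$
On $\{Z<1\}$ we have $1-Z+hZ\ge\max\{1/k,\min\{1,h\}\}=1/M$. Integrating over $x>y$ gives
$$k\,\mathbb E\Phi_y=\int_y^\infty\mathbb Em(x)\,dx\ge\frac{r\varepsilon}M\,\mathbb E(T-y)^+.$$
This is the first bound. The second follows because $\mathbb E\Phi_y\le\mathbb P(T>y)=-\frac d{dy}\mathbb E(T-y)^+$.

(c) Let $u=1-F$. We have $(N_y-k)^+\le s\mathbf 1\{T\le y\}$ and $\beta=\varepsilon-\rho\theta$. So (9) gives $-u'\ge\beta u+\rho\theta\,\mathbb P(T>y)$, and hence
$$e^{\beta y}u(y)+\frac{\rho\theta}\beta(e^{\beta y}-1)\,\mathbb P(T>y)\le1.$$
In particular $\mathbb P(W_1>y)\le u(y)\le e^{-\beta y}$.

Markov's inequality for $r-N_y$ gives $u(y)\ge\frac{s+1}r\mathbb P(T>y)$. Also $\frac{s+1}r\ge\max\{1/k,\varepsilon h\}$ and $\rho\theta/\beta\ge\rho h$. Therefore $(e^{\beta y}-1)\mathbb P(T>y)\le M$, and so $e^{\beta y}\mathbb P(T>y)\le M+1\le2M$. ∎

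#### Proof of Lemma 3

Here $h\le1/M\to0$, and $\beta=1-\lambda$ satisfies $\beta\ell=1-h\to1$. Lemma 2(c) gives $\mathbb E(T-\ell\ln M)^+=o(\ell\ln M)$. It remains to bound $T$ from below.

*Step 1: reduction to counting long queues.* Put $b=(\ln M)/M$. Since $(s+1)/r\le h+1/k\le2/M$, we have $rb/(s+1)\to\infty$. By Chebyshev's inequality, a binomial or hypergeometric variable with mean at least $rb$ exceeds $s$ with probability $1-o(1)$.

Applied to the service times, this shows that $T>\ln(1/b)$ with probability $1-o(1)$. That proves the first claim when $\lambda\le0.95$, and the second when $\lambda\to0$. Passing to subsequences, we may assume that $\lambda$ is bounded away from 0.

Applied to the choice of $R$, the same observation gives
$$\mathbb P(T\le y)\le\mathbb P(\mathcal E_y)+o(1),\qquad\mathcal E_y=\big\{\langle\mathbf 1\{W>y\}\rangle\le b\big\}.\tag{16}$$

*Step 2: a smoothed indicator.* Fix $\eta>0$. Define $\sigma\in(\beta,1)$ by $\lambda\sigma/(1-\sigma)=(1+\eta)\beta$. Let $\chi$ and $\chi'$ be the value and derivative at $\sigma$ of the convex function $z\mapsto\lambda z/(1-z)-z$. Direct calculation gives
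$$1-\sigma=\frac\lambda{1+\eta\beta},\qquad\frac{\sigma-\beta}\sigma=\frac{\eta\lambda}{1+\eta},\qquad\chi=\eta\beta\sigma,\qquad\frac{\sigma-\beta}{1+\eta}\le\frac\chi{\chi'}\le\sigma.\tag{17}$$

Let $g_0(x)=e^{\sigma x}(1-\sigma x)$ and $g(x)=g_0(x\wedge0)$. Then $g$ is $C^1$, $g_0\le g\le1$, and $0\le g'\le\sigma g$. For an exponential $X$ with mean 1,
$$-g'(x)+\lambda\mathbb E[g(x+X)-g(x)]\ge\chi'g'(x)-(\sigma\chi'-\chi)g(x).\tag{18}$$
Indeed, $g_0$ satisfies (18) with equality, which proves it for $x\le0$. For $x>0$, the left side is zero and the right side is nonpositive.

*Step 3: logarithmic drift.* For $L\ge0$, let $Z_L=b+\langle g(w-L)\rangle$. Cancellation removes the amount $\sum_{i\in R}(V_i-w_i')$ of work, which has mean $s$. Since $g'\le\sigma$, (18) gives
$$\mathcal LZ_L\ge\chi'\langle g'(w-L)\rangle-(\sigma\chi'-\chi)Z_L-\rho\theta\sigma.$$

Let $d_i=g(V_i-L)-g(w_i-L)$, so that $0\le\Delta Z_L\le\frac1n\sum_{i\in R}d_i$. From $g'\le\sigma g$ we get $\mathbb E_wd_i\le\frac\sigma{1-\sigma}g(w_i-L)$. From
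$$d_i^2\le2\sigma\int_0^{X_i}g'(w_i-L+t)(X_i-t)\,dt$$
we get $\mathbb E_wd_i^2\le2\sigma\mathbb E_wd_i$. Two given servers both lie in $R$ with probability at most $p^2$, so
$$\frac{\Lambda\mathbb E_w(\Delta Z_L)^2}{2Z_L^2}\le\frac{\lambda\sigma^2}{(1-\sigma)nb}+\frac{\lambda p\sigma^2}{2(1-\sigma)^2}.$$

Put $H(L)=\mathbb E\ln Z_L$, so that $-H'(L)=\mathbb E[\langle g'(W-L)\rangle/Z_L]$. Use $\mathbb E\mathcal L\ln Z_L=0$ and $\ln(1+z)\ge z-z^2/2$ for $z\ge0$. With (17), this yields
$$-H'(L)\le\sigma-(1-a)\frac\chi{\chi'},\qquad a=\frac{\rho\theta}{\eta\beta b}+\frac{1+\eta}{\eta nb}+\frac{p(1+\eta)(1+\eta\beta)}{2\eta\lambda}.$$
The first two terms of $a$ tend to zero, because $\theta/\beta=h/(1-h)$ and $n\ge M$.

Now fix $L=(\ln M)/\sigma$, which is at least $\ell\ln M/(1+\eta)$. Since $H(0)\ge0$, integration gives, whenever $a\le1$,
$$\mathbb E\ln(MZ_L)\ge\frac{1-a}{1+\eta}(\sigma-\beta)L.\tag{19}$$

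*Step 4: conclusion.* Let $y\le L$. Set $\tau=y$ on $\mathcal E_y$, and $\tau=L$ otherwise. In both cases
$$MZ_L\le2\ln M+(1+\ln M)\langle e^{\sigma(W\wedge\tau)}\rangle.$$
By Lemma 2(c), $\mathbb Ee^{\sigma(W_1\wedge x)}\le(1+\ln M)e^{(\sigma-\beta)x}$ for $x\le L$. Using this at $x=y$ and at $x=L$ gives $\mathbb E[MZ_Le^{-(\sigma-\beta)\tau}]=O(\ln^2M)$. By Jensen's inequality,
$$\mathbb E\ln(MZ_L)\le(\sigma-\beta)\mathbb E\tau+O(\ln\ln M).$$
By (17), $(\sigma-\beta)L\asymp\ln M$. Comparing with (19) therefore gives
$$\Big(1-\frac yL\Big)\mathbb P(\mathcal E_y)\le1-\frac{1-a}{1+\eta}+o(1).$$

If $p\to0$, then $a\to0$. Taking $y=(1-\sqrt\eta)L$ with $\eta<1$ gives $\mathbb P(\mathcal E_y)\le\sqrt\eta+o(1)$. By (16), letting $\eta\to0$ proves the second claim.

For arbitrary $p$ and $\lambda>0.95$, take $\eta=2$. Then $a\le0.9$ eventually, and $y=L/60$ gives $\mathbb P(\mathcal E_y)\le58/59+o(1)$. By (16), this proves the first claim. ∎

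#### Proof of Lemma 4

*Step 1: $T$ is close to $\bar W$.* Let $D=\frac1k\sum_{i\in\mathcal C}V_i\le T$. Integrating (8) gives $\mathbb EW_1=\rho\mathbb ED$. Then (6) with $f(x)=x$ becomes
$$k=s(\mathbb ET-\mathbb EW_1)+k\varepsilon\,\mathbb ED+\mathbb E\sum_{i\in R}(W_i-T)^+.$$
All three terms are nonnegative. So $\mathbb E(T-\bar W)\le1/\theta$. By exchangeability we may fix $R$, and then $\mathbb E(W_i-T)^+\le k/r\le1/\theta$ for $i\in R$.

Let $j\notin R$. For $i\in R$, let $T^i$ be the delay when $j$ replaces $i$ in $R$. If $i\notin\mathcal C$, then $T^i\le T$. Hence
$$s(W_j-T)^+\le\sum_{i\in R}(W_j-T^i)^+.$$
Each summand has mean at most $k/r$, so $\mathbb E(W_j-T)^+\le1/\theta$. Averaging over all servers gives $\mathbb E(\bar W-T)^+\le1/\theta$. Therefore $\mathbb E|T-\bar W|\le3/\theta$.

*Step 2: decomposition.* For $z>0$, the identity $\mathbb E\mathcal Le^{-z\bar W}=0$ reads
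$$\mathbb Ee^{-z\bar W}=\frac{\mathbb E[Ie^{-z\bar W}]}\varepsilon\cdot\frac{\varepsilon z}{z-\Lambda(1-\mathbb Ee^{-zS/n})}.$$
The first factor is $\mathbb Ee^{-zY}$, by exchangeability. The second is $\mathbb Ee^{-zQ}$, by the Pollaczek–Khinchine formula. Taylor bounds on the exponential also give
$$1+z\mathbb EQ\,(1-zk/n)\le\frac1{\mathbb Ee^{-zQ}}\le1+z\mathbb EQ.\tag{20}$$

*Step 3: lower bound on $Y$.* Let $h\ge2$ and $z=\lambda-1$. Since $\varepsilon\le1/h$, (10) gives $\mathbb P(W_1\le y)\le e^{zy}/(h-1)$. By Jensen's inequality and integration,
$$\mathbb Ee^{-z\bar W}\le\mathbb Ee^{-zW_1}\le\frac{1+\ln h}{h-1}.$$
As $e^{zt^*}=h$, Step 2 yields $\mathbb Ee^{z(t^*-Y)}\le2(1+zt^*)(1+z\mathbb EQ)$. By Jensen's inequality again,
$$z\,\mathbb E(t^*-Y)^+\le\ln\big(1+2(1+zt^*)(1+z\mathbb EQ)\big).$$
The right side is $o(zt^*+z\mathbb EQ)$, because $zt^*=\ln h\to\infty$. ∎

#### Proof of Lemma 5

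Put $\eta=1/(q+40)$, $\delta=\eta\theta$, $\alpha=q\delta$ and $K=\eta^{-q-1}$. We use the Lyapunov function
$$\Psi=AB^q,\qquad A=\langle e^{-\alpha w}\rangle,\qquad B=\langle e^{\delta w}\rangle.$$
It is unchanged when all workloads shift by the same amount, so it measures their spread. Below, $C$ denotes constants that depend only on $q$.

*Step 1: first-order effect of a job.* We show that
$$\frac{\Sigma_\delta}B-\frac{\Sigma_{-\alpha}}A\le\begin{cases}2\nu&\text{in every state},\\-3\eta\nu&\text{if }\Psi\ge K.\end{cases}\tag{21}$$
By (7), $\Sigma_\delta/B\le1/(1-\eta\nu)\le1+2\eta\nu$. By (6),
$$(1+\alpha)k\,\Sigma_{-\alpha}=\mathbb E_w\Big[\sum_{i\in R}e^{-\alpha(w_i\wedge T)}-se^{-\alpha T}\Big].\tag{22}$$
Since $\mathbb E_we^{-\alpha T}\le\Sigma_{-\alpha}$ and $\alpha k\le s$, this gives
$$\Sigma_{-\alpha}/A\ge1/(1+\nu).\tag{23}$$
The first line of (21) follows.

Now let $\Psi\ge K$, and define $z$ by $e^{\delta z}=\eta B$. Then $e^{-\alpha z}\le\eta A$. For $i\in R$, let $T_{-i}\ge T$ be the $k$th smallest of $(V_j)_{j\in R\setminus\{i\}}$. Put
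$$\pi_i=\mathbb P_w(T_{-i}>z\mid i\in R),\qquad\zeta=1-\tfrac1n\textstyle\sum_i\pi_i.$$
If $w_i\le w_j$, then exchanging $i$ and $j$ shows that $\pi_i\ge\pi_j$. Chebyshev's sum inequality therefore gives
$$\tfrac1n\textstyle\sum_i\pi_ie^{\delta w_i}\le(1-\zeta)B,\qquad\tfrac1n\sum_i\pi_ie^{-\alpha w_i}\ge(1-\zeta)A.$$

In (7), bound $w_i\wedge T$ by $w_i$ when $T_{-i}>z$, and by $z$ otherwise. We get
$$\Sigma_\delta/B\le(1+2\eta\nu)(1-\zeta+\eta\zeta)\le1-(1-\eta)\zeta+2\eta\nu.\tag{24}$$

The bracket in (22) is at least
$$\sum_{i\in R}e^{-\alpha w_i}\mathbf 1\{T_{-i}>z\}-se^{-\alpha z}.$$
This is immediate if $T>z$. If $T\le z$, each of the $s$ cancelled tasks has $T_{-i}=T\le z$ and contributes at least $e^{-\alpha T}$ to the sum in (22), so the bound holds again. Since $\frac{1+\theta}{1+\alpha}\ge1+40\eta\nu$, we obtain, for $\zeta\le3/4$,
$$\Sigma_{-\alpha}/A\ge(1+40\eta\nu)(1-\zeta-\eta\nu)\ge1-\zeta+7\eta\nu.\tag{25}$$
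The last step uses $1-\zeta-\eta\nu\ge1/5$.

Let $\zeta_0=\frac{3\nu}{2(1+\nu)}$, so that $\frac34\nu\le\zeta_0\le\min\{\frac34,\frac32\nu\}$. If $\zeta\le\zeta_0$, then (24) and (25) give the second line of (21). If $\zeta>\zeta_0$, then (23) and (24) bound the difference in (21) by
$$2\eta\nu-\big(\tfrac13-\eta\big)\zeta_0\le2\eta\nu-\nu/5\le-3\eta\nu.$$

*Step 2: higher-order terms.* We show that
$$\mathbb E_w(\Delta B)^j\le C\nu^2p^2B^j,\qquad2\le j\le q.\tag{26}$$
Condition on $w$ and $R$. Let $i^*$ have the largest workload in $R$, and put
$$b_R=\sum_{i\in R\setminus\{i^*\}}e^{\delta w_i},\qquad\Xi(x)=\delta\int_0^xe^{\delta t}m(t)\,dt,\qquad\Xi=\Xi(\infty)=n\Delta B.$$
Let $\mathcal F_x$ be the history of the job up to time $x$.

Suppose the job still needs $k'\ge1$ completions at time $x$. By memorylessness, its $k'+s$ remaining tasks form a fresh job facing the workloads $w_i\vee x$. Delete one of these tasks, choosing $i^*$ if it remains. This can only delay each of the $k'$ completions. Use (6), and then (7) with $(k'+s-1,k')$ in place of $(r,k)$. The resulting coefficient $\delta k'/(k'+s-1-\delta k')$ is nondecreasing in $k'$, so
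$$\mathbb E[\Xi-\Xi(x)\mid\mathcal F_x]\le\gamma\,\big(b_R+\Xi(x)\big),\qquad\gamma=\frac{\eta s}{r-1-\eta s}.$$
Since $1\le s\le r-1$, we have $q\gamma\le q/(q+39)$ and $\gamma\le C\nu$.

Also $\mathbb E\Xi^q<\infty$, because $\Xi\le re^{\delta T}$ and $q\delta<s+1$. The identity
$$\Xi^q=q(q-1)\int_0^\infty\big(\Xi-\Xi(x)\big)\,\Xi(x)^{q-2}\,d\Xi(x)$$
now gives $\mathbb E\Xi^q\le q\gamma b_R\,\mathbb E\Xi^{q-1}+q\gamma\,\mathbb E\Xi^q$. By Hölder's inequality, $\|\Xi\|_q\le C\nu b_R$.

Finally, $b_R\le nB$. Also $b_R^2$ is at most the sum of $e^{\delta w_i}e^{\delta w_{i'}}$ over ordered pairs of distinct elements of $R$. The mean of this sum over $R$ is at most $p^2(nB)^2$. This proves (26).

*Step 3: the drift.* Between arrivals, $\Psi$ changes at rate $-\alpha I(B^q-AB^{q-1})$. Since $A\le1\le B$, this is at most $-\frac\alpha qI(B^q-1)$.

At an arrival, $A$ decreases and $B$ increases, so $\Delta\Psi\le A\,\Delta(B^q)+B^q\Delta A$. Expand $\Delta(B^q)$, and use (6), (26) and $\Lambda\nu^2p^2=\rho\theta\nu p$. We obtain
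$$\mathcal L\Psi\le-\frac\alpha qI(B^q-1)+\rho\alpha\Psi\Big(\frac{\Sigma_\delta}B-\frac{\Sigma_{-\alpha}}A+C\nu p\Big),$$
where $C=0$ if $q=1$. Choose $p_q$ with $Cp_q\le\eta$, taking $p_1=1$. For $p\le p_q$, (21) gives
$$\mathcal L\Psi\le-\frac\alpha qI(B^q-1)+3\alpha\nu K.$$
By (A3), $\mathbb E[I(B^q-1)]\le3qK\nu$. Jensen's inequality gives $B^q\ge e^{\alpha\bar w}$. Dividing by $\mathbb EI=\varepsilon$ yields $\mathbb Ee^{\alpha Y}\le1+3qKh$. ∎

### 5.4 Proof of Corollaries 1 and 2

*Corollary 1.* If $r=k$, then $M=k$ and $\ell=1/\varepsilon$, so Lemma 3 applies. If $r>k$, pass to a subsequence in Case B, C or D and use (12). In Case C we have $1/h\le r/s\le k+1$. Hence $\ln M\sim\ln(1/h)$, and $\ell\ln M\sim t^*$. ∎

*Corollary 2.* We first show that $\mathbb EQ/\mathbb E\hat T\to\omega$. The hypothesis reads
$$\frac{k+1}{2k}\cdot\frac{ph}{\ln(1/p)}\to\omega.$$
Along a subsequence with $h$ bounded, $\omega=0$. There $\mathbb EQ/\mathbb E\hat T=O(p)$ by (4), (11) and Lemma 2(a).

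Along a subsequence with $h\to\infty$, we have $\rho\to1$, and (14) gives
$$\frac{\mathbb EQ}{\mathbb E\hat T}\sim\frac{k+1}{2k}\cdot\frac{ph}{\ln h}.$$
If $0<\omega<\infty$, then $\ln h\sim\ln(1/p)$, and the limit is $\omega$. The cases $\omega=0$ and $\omega=\infty$ follow by comparison, since $h/\ln h$ increases for $h\ge e$.

If $\omega>0$, then $h\to\infty$ and $\rho\to1$. So $\hat T/\mathbb E\hat T\to1$ in $L^1$ by (14), and $Q/\mathbb EQ\Rightarrow X$ by (20). All claims now follow from Theorem 1. ∎

### 5.5 Explaining $r=o(n)$ and Possible Extensions

Given that a job uses one server, it uses a specified second server with probability about $p=r/n$. This probability measures the noise that the queues have in common, and it enters the proofs of Lemmas 1, 3 and 5 in that way.

Theorem 1 fails if $r/n$ is allowed to tend to any $p_0\in(0,1]$. To see this, take $k=1$ and fix $\rho$. Gardner et al. [5] prove that
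$$\mathbb ET=\sum_{i=r}^n\frac{b_i}{i-n\rho b_i},\qquad b_i=\binom ir\Big/\binom nr.$$
Dominated convergence, together with (3) and (4), gives
$$n\mathbb ET\to\sum_{j\ge0}\frac{\rho^j}{1-(1-p_0)^{j+1}},\qquad n(\mathbb E\hat T+\mathbb EQ)\to\sum_{j\ge0}\frac{\rho^j}{(j+1)p_0}+\frac\rho{1-\rho}.$$
The coefficients of $\rho$ in the two series differ, so the limits differ for all small $\rho>0$.

Exponential service enters through (6), which makes the work done for a job independent of the state. Association holds for any service distribution, but this conservation property does not when $r>k$. We do not treat that case.

## 6 Non-Asymptotic Regime: Proof of Theorem 2

If no universal constant existed, the ratio of two of the three quantities would tend to infinity along some sequence of systems. Pass to a subsequence of one of the following types, with no assumption on $p$. Note that $k/(n\varepsilon)=p\ell$, and that (14) does not involve $n$.

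(i) *$h$ and $M$ are bounded.* Lemma 2(a) and (b) give $\mathbb ET\asymp\ell$, with constants independent of $n$. By (11), $\mathbb E\hat T\asymp\ell$ as well. Since $\mathbb EQ\le p\ell\le\ell$, all three quantities have order $\ell$.

(ii) *$M\to\infty$.* By Lemma 3, (4) and (14), all three have order $\ell\ln M$.

(iii) *$h\to\infty$.* Here $M=1$, $\rho\to1$, $\mathbb EQ\asymp p\ell$, and $\mathbb E\hat T\sim t^*\sim\ell(\ln h)/h$. Lemma 4 gives $\mathbb ET=\mathbb EY+\mathbb EQ+o(t^*)$. Lemma 4 and (13) with $q=1$, which holds for every $p$, give
$$t^*-o(t^*+\mathbb EQ)\le\mathbb EY\le(41+o(1))\,t^*.$$
So all three have order $t^*+\mathbb EQ$.

Each type contradicts the choice of the sequence. ∎

## 7 Conclusions

With exponential service and $r=o(n)$, job delay in the $(n,r,k)$ model is, to first order, the delay under independence plus the waiting time of the pooled queue. This holds for every code and every load below capacity. The two terms are comparable when the mean number of idle servers, $n(1-\rho)$, has order $(r-k)/\ln(n/r)$. For arbitrary $r\le n$, the same sum determines the mean delay up to a universal factor.

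We have not obtained a rate of convergence in Theorem 1 or a numerical constant in Theorem 2. Exact asymptotics for general $k$ with $r$ proportional to $n$, and for other service distributions, are natural next questions.

## Appendix: Standard Facts on Association and Drift

Random variables are *associated* if any two nondecreasing, square-integrable functions of them have nonnegative covariance.

**(A1)** If two square-integrable functions of a Poisson process never decrease when a point is added, their covariance is nonnegative. This is the Harris–FKG inequality [10, Theorem 20.4].

**(A2)** A limit in distribution of associated random vectors is associated [3].

**(A3)** Suppose $f\ge0$ lies in the domain of the extended generator of an ergodic Markov process, and $\mathcal Lf\le c-g$ for a constant $c$ and a function $g\ge0$. Then the stationary mean of $g$ is at most $c$ [11]. No stationary integrability of $f$ is required. In Lemma 5, $\Psi$ lies in this domain because it is smooth and $\mathbb E_w\Psi(w')$ is locally bounded, as $\alpha<s+1$.
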